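# Coordinate Descent for Stochastic Control via Least Squares: A Short Proof of Conditional Convergence and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Moreno-Bote, Damiani and Grytskyy introduced a coordinate-descent algorithm for linear-quadratic control with multiplicative and internal noise. Their main theorem states that, from any initial gains, the algorithm converges to a critical point of no greater cost. We show that this statement is false. In a scalar two-step problem the gains diverge, and every critical point costs more than the initial gains. We then give a short proof of a corrected theorem, based on the fact that the trajectory is affine in each gain. The cost never increases, and if the gains converge, their limit is critical. These two conclusions need no multipliers, moment equations or Bellman equation. Using the Łojasiewicz inequality, we also prove that the gains converge whenever they have an accumulation point near which the block Hessians have constant rank. Adding a quadratic penalty gives convergence from every initialization to an approximately critical point.

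## 1 Introduction

Models of sensorimotor control must account for noise that grows with the motor command and the sensed state, and for noise inside the estimator. Todorov [2] combined these effects in what is now called the Linear-Quadratic-Multiplicative-Internal (LQMI) problem. Damiani et al. [3] found that his solution is suboptimal under internal noise, and optimized the gains by gradient descent. Moreno-Bote, Damiani and Grytskyy [1] then derived a much faster method, Lagrangian Constrained Optimization (LCO), which optimizes one gain at a time. Their Theorem 1 makes the following assertion.

**Claim [1].** *For any initial gains and any initial distribution, the LCO gains converge to a critical point whose cost is at most the initial cost.*

**Limitations of the Existing Proof** The argument in [1], the only one we know of, propagates three moment matrices, introduces three multiplier matrices, and identifies the multipliers with the solution of a Bellman equation. This shows that the *costs* converge. The argument then takes the limit of the *gains*, without showing that this limit exists.

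**Contributions** We do not prove the Claim at full strength, because it is false (Theorem 2). It fails even when every matrix inverse required by the updates exists, and even for classical linear-quadratic-Gaussian (LQG) control.

Instead, we obtain in a few lines what the argument of [1] does establish: monotonicity of the cost, and criticality of the limit if there is one (Theorem 1(i), (ii)). No invertibility assumption is needed. We then supply the missing convergence step under a rank condition at one accumulation point (Theorem 1(iii)). For a penalized version of LCO this condition holds automatically, and the limit is approximately critical for the original cost (Corollary 1). The only external result we use is the Łojasiewicz inequality, and only for these last two statements.

**Related Work** Our proof treats LCO as alternating least squares, and the tools for that method are not ours. The proof of Theorem 1(iii) is the finite-length argument of Absil, Mahony and Andrews [4], as applied to block descent by Xu and Yin [5] and Uschmajew [6]. The latter two papers also treat regularized costs. Espig, Hackbusch and Khachatryan [7] use a similar rank condition. Forward sweeps against stored backward variables are familiar from Krotov's method, which is analyzed as a coordinate method in [8].

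There are also precedents for the failure. Powell [9] showed that exact coordinate descent need not converge. Multilinear least-squares problems can lack minimizers [10], and the LQG cost over dynamic controllers is not coercive [11]. What we add is the direct reduction for the LQMI problem and the explicit counterexamples.

Sec. 2 defines the problem and the algorithm. Sec. 3 proves the corrected theorem, and Sec. 4 disproves the Claim.

## 2 The LQMI Problem: Formulation and Algorithm

The state $x_t\in\mathbb R^m$, observation $y_t\in\mathbb R^k$, estimate $z_t\in\mathbb R^m$ and control $u_t=L_tz_t\in\mathbb R^p$ obey

$$
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+\xi_t+\textstyle\sum_i\varepsilon_t^iC_iu_t,\\
y_t&=Hx_t+\omega_t+\textstyle\sum_j\rho_t^jD_jx_t,\\
z_{t+1}&=Az_t+Bu_t+K_t(y_t-Hz_t)+\eta_t .
\end{aligned}\tag{1}
$$

The noises have zero mean and finite covariance, and $\varepsilon_t,\rho_t$ have identity covariance. They are independent of each other, across time, and of $(x_0,z_0)$, as in the Markov model underlying the Bellman equation of [1]. The initial pair has any distribution with finite second moments. For positive semidefinite $Q_t$ and $R_t$, the cost is

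$$
C=\sum_{t=0}^T\mathbb E\left[x_t^\top Q_tx_t+u_t^\top R_tu_t\right].\tag{2}
$$

**Terminal Gains** The gain $L_T$, which Algorithm 1 of [1] never updates, enters only the last control penalty. We give it the optimal value $0$. Then $K_{T-1}$ and $K_T$ do not affect the cost, and the derivatives of $C$ in all three gains vanish. The remaining gains form $N=2T-1$ blocks,

$$
\theta=(\theta_1,\dots,\theta_N)=(L_0,\dots,L_{T-1},K_0,\dots,K_{T-2}).
$$

We use the Euclidean norm on their entries and write $\nabla_i$ for the gradient in block $i$.

**The Algorithm** A *sweep* of LCO replaces $\theta_1,\dots,\theta_N$, in this order, by minimizers of $C$ with the other blocks fixed. This is how the updates are defined in [1, Eqs. 23 and 27]. Appendix A checks that it agrees with the closed-form implementation given there, although the convergence proof does not need those formulas.

If the minimizer is not unique, the inverses in the formulas do not exist. In that case we choose the minimizer nearest to the current block. This choice matters only for Theorem 1(iii).

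Let $\theta^{(n)}$ denote the gains after $n$ sweeps, and $\theta^{(n,i)}$ the gains after $i$ further updates. Thus $\theta^{(n,N)}=\theta^{(n+1)}$.

## 3 Analyzing the Algorithm via Least Squares

### 3.1 Affine Trajectories, Monotonicity and Critical Limits

Fix the initial condition and all noise values, and put $w_t=(x_t,z_t)$. The step $w_t\mapsto w_{t+1}$ in Eq. 1 is affine and involves no gains other than $L_t$ and $K_t$. Now vary one of these two gains. The states $w_0,\dots,w_t$ do not change, and $(u_t,w_{t+1})$ changes affinely. All later states and controls are fixed affine functions of $w_{t+1}$. Hence **the whole trajectory is affine in each single gain**.

The trajectory is therefore a polynomial in $\theta$. Its coefficients are square integrable, being sums of products of independent square-integrable factors. By Eq. 2,

$$
C\text{ is a nonnegative polynomial of degree at most two in each block.}\tag{3}
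$$

A nonnegative quadratic attains its minimum, so every update exists. No update increases the cost, so the costs converge. Moreover,

$$
\nabla_iC(\theta^{(n,i)})=0,\qquad 
\|\theta^{(n,i)}-\theta^{(n)}\|\le d_n:=\|\theta^{(n+1)}-\theta^{(n)}\|,\tag{4}
$$

because block $i$ has just been minimized and each block changes only once per sweep. If $\theta^{(n)}\to\theta^*$, then Eq. 4 gives $\theta^{(n,i)}\to\theta^*$ and $\nabla_iC(\theta^*)=0$ for every $i$. By continuity, $C(\theta^*)\le C(\theta^{(0)})$.

This proves every part of the Claim except the existence of the limit.

### 3.2 Convergence From a Regular Accumulation Point

Let $\mathcal H_i(\theta)\succeq0$ be the Hessian of $C$ in block $i$. Call a point *regular* if every $\mathcal H_i$ has constant rank near it. Any point at which the matrices inverted by LCO are invertible is regular (Appendix A). In every problem the regular points form an open dense set, since a polynomial matrix has its maximal rank outside a proper algebraic subset.

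We use the following classical result.

**Łojasiewicz inequality** ([12]; see also [4]). *For every real polynomial $f$ and point $\theta^*$, there are $c>0$ and $\alpha\in(0,1)$ such that $|f(\theta)-f(\theta^*)|^{1-\alpha}\le c\|\nabla f(\theta)\|$ for all $\theta$ near $\theta^*$.*

Suppose that $(\theta^{(n)})$ has a regular accumulation point $\theta^*$. Then $e_n:=C(\theta^{(n)})-C(\theta^*)$ decreases to $0$. Choose a closed ball $U$ of radius $2h$ about $\theta^*$ on which the Łojasiewicz inequality holds for $C$ and the ranks are constant. By continuity and compactness, the nonzero eigenvalues of all $\mathcal H_i$ on $U$ are at least some $2a>0$.

An update moves block $i$ to the nearest minimizer, so its step $\delta$ is orthogonal to $\ker\mathcal H_i$. If the update starts in $U$, it therefore lowers the cost by

$$
\tfrac12\,\delta^\top\mathcal H_i\,\delta\ \ge\ a\|\delta\|^2 .
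$$

Consider a sweep with $\|\theta^{(n)}-\theta^*\|\le h$ and $e_n\le ah^2$. Steps in different blocks are orthogonal, so induction on $i$ gives

$$
a\|\theta^{(n,i)}-\theta^{(n)}\|^2\le C(\theta^{(n)})-C(\theta^{(n,i)})\le ah^2
\quad\text{and}\quad \theta^{(n,i)}\in U .
$$

Take $i=N$ in this bound, and combine Eq. 4 with the Lipschitz continuity of $\nabla C$ on $U$. For a constant $b>0$ independent of $n$, we get

$$
a\,d_n^2\le e_n-e_{n+1},\qquad e_n^{1-\alpha}\le c\,\|\nabla C(\theta^{(n)})\|\le b\,d_n .\tag{5}
$$

If $e_n>0$, then Eq. 5 and the concavity of $e\mapsto e^\alpha$ yield

$$
d_n\le\frac ba\,e_n^{\alpha-1}(e_n-e_{n+1})\le M\left(e_n^\alpha-e_{n+1}^\alpha\right),\qquad M=\frac b{a\alpha}.\tag{6}
$$

If $e_n=0$, then $d_n=0$, and the final bound still holds.

Since $\theta^*$ is an accumulation point, some $n_0$ satisfies $e_{n_0}\le ah^2$ and $\|\theta^{(n_0)}-\theta^*\|+Me_{n_0}^\alpha\le h$. Summing Eq. 6 shows inductively that all later iterates stay within $h$ of $\theta^*$, and that $\sum_{n\ge n_0}d_n\le Me_{n_0}^\alpha$. The gains therefore converge, necessarily to $\theta^*$. Together with Sec. 3.1, this establishes the corrected theorem.

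**Theorem 1.** *Run LCO on any problem of Sec. 2, from any initial gains $\theta^{(0)}$.*

*(i) The costs are non-increasing and converge.*

*(ii) If the gains converge, their limit $\theta^*$ is a critical point of $C$, and $C(\theta^*)\le C(\theta^{(0)})$.*

*(iii) If the gains have a regular accumulation point, they converge to it.*

### 3.3 Convergence From Every Initialization With a Penalty

The proof used nothing about $C$ beyond Eq. 3. It therefore also applies to

$$
C_\lambda(\theta)=C(\theta)+\lambda\|\theta-\theta^{(0)}\|^2,\qquad\lambda>0 .
$$

Penalizing distance in order to find an almost critical point is the idea behind Ekeland's variational principle [13].

The block Hessians of $C_\lambda$ are positive definite, so every point is regular. The iterates are bounded, because

$$
C(\theta^{(n)})+\lambda\|\theta^{(n)}-\theta^{(0)}\|^2\le C(\theta^{(0)}).\tag{7}
$$

They thus have a regular accumulation point $\theta^*$ and converge to it. At this point $\nabla C_\lambda=0$, that is, $\nabla C(\theta^*)=-2\lambda(\theta^*-\theta^{(0)})$. Passing to the limit in Eq. 7 gives the following.

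**Corollary 1.** *For any problem of Sec. 2, any initial gains and any $\lambda>0$, the sweeps applied to $C_\lambda$ converge to gains $\theta^*$ with*

$$
C(\theta^*)\le C(\theta^{(0)}),\qquad\|\nabla C(\theta^*)\|\le2\sqrt{\lambda\,C(\theta^{(0)})}.
$$

The gradient bound can be made arbitrarily small. Theorem 2(a) below shows that no algorithm can always make it zero while keeping the cost bound.

## 4 Counterexamples to Unconditional Convergence

**A Scalar Two-Step Task** Take $m=p=k=1$, $T=2$ and $A=B=H=1$, with no process noise or multiplicative noise. Let $z_0=1$ and $x_0=1+v$, with $v,\omega_t\sim\mathcal N(0,1)$ and $\eta_t\sim\mathcal N(0,\sigma^2)$. The cost weights are

$$
(Q_0,Q_1,Q_2)=(0,0,1),\qquad(R_0,R_1,R_2)=(r,1,0).
$$

As in the experiments of [1], $z_0=\mathbb E[x_0]$ and $R_T=0$. Only $L_0$, $L_1$ and $K_0$ affect the cost, however the terminal gains are treated.

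**Theorem 2.** *Consider this task.*

*(a) Let $r=0$ and $\sigma=1$. Then $|K_0^{(n)}|\to\infty$ from every initialization with $K_0^{(0)}\ne0$. Moreover, every critical point has cost $1$, whereas the gains $(L_0,L_1,K_0)=(-1,\frac14,-1)$ have cost $\frac78$.*

*(b) Let $r=1$ and $\sigma\ge0$. From every initialization with $K_0^{(0)}\le-1$, we have $K_0^{(n)}\to-\infty$ and $\partial_{L_1}C(\theta^{(n)})\to\frac12$.*

*In all these runs, every update of $L_0$, $L_1$ and $K_0$ has a unique minimizer, given by the formulas of [1].*

*Proof.* Write $s=1+L_0$, $\ell=L_1$ and $\kappa=-K_0$. Eq. 1 gives

$$
u_0=s-1,\qquad z_1=s-\kappa(v+\omega_0)+\eta_0,\qquad u_1=\ell z_1,\qquad x_2=s+v+\ell z_1 .
$$

Put $q(\ell)=(1+\ell)^2+\ell^2>0$. Expanding $C=ru_0^2+\mathbb E[u_1^2+x_2^2]$ yields

$$
C=\tfrac34+r(s-1)^2+s^2q(\ell)+2\sigma^2\ell^2+\tfrac14(1-4\ell\kappa)^2 .\tag{8}
$$

Minimizing in $s$, $\ell$ and $\kappa$ in turn gives the sweep

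$$
s'=\frac r{r+q(\ell)},\qquad
\ell'=\frac{\kappa-s'^2}{4\kappa^2+2s'^2+2\sigma^2},\qquad
\kappa'=\frac1{4\ell'} .\tag{9}
$$

The second derivatives in these three updates are $2(r+q(\ell))$, $8\kappa^2+4s'^2+4\sigma^2$ and $8\ell'^2$. They are positive whenever $\kappa\ne0$ and $\ell'\ne0$, which holds in both cases below. The minimizers are then unique, and by Appendix A the formulas of [1] compute them.

(a) For $\kappa\neq0$, Eq. 9 becomes

$$
s'=0,\qquad \ell'=\frac{\kappa}{4\kappa^2+2}\ne0,\qquad\kappa'=\kappa+\frac1{2\kappa}.
$$

Thus $\kappa'^2\ge\kappa^2+1$, and the gains diverge.

At a critical point, $\partial_sC=2sq(\ell)=0$ forces $s=0$. Then $0=\ell\,\partial_\ell C-\kappa\,\partial_\kappa C=4\ell^2$ forces $\ell=0$, so $C=1$. At $(s,\ell,\kappa)=(0,\frac14,1)$, Eq. 8 gives $C=\frac78$.

(b) Suppose $\kappa\ge1$. Since $0<s'<1$, Eq. 9 gives

$$
0<\ell'\le\tfrac14,\qquad\kappa'\ge\frac{\kappa^2}{\kappa-s'^2}\ge\kappa+s'^2 .
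$$

So the condition $\kappa\ge1$ persists. After the first sweep $q(\ell)<2$, hence every later sweep has $s'>\frac13$ and increases $\kappa$ by at least $\frac19$. Therefore $\kappa\to\infty$, $\ell\to0$ and $s\to\frac12$. At the end of each sweep $4\ell\kappa=1$, so

$$
\partial_\ell C=s^2(2+4\ell)+4\sigma^2\ell\ \longrightarrow\ \tfrac12 .\qquad\square
$$

**Why the Gains Escape** In case (a), increasing the filter gain and decreasing the control gain in inverse proportion preserves the feedback signal while attenuating the internal noise. The infimum $\frac34$ is therefore never attained.

Case (b) with $\sigma=0$ is a classical LQG problem. By Eq. 8, it has the optimal gains $(L_0,L_1,K_0)=(-\frac13,-\frac12,\frac12)$. Yet LCO diverges from an open set of initializations, so the existence of an optimum does not rescue the Claim.

## 5 Conclusions

Each gain acts at a single time step of a linear system, which makes LCO an alternating least-squares method. Monotonicity of the cost and criticality of any limit follow directly. The limit need not exist, so the main theorem of [1] requires an additional hypothesis, and one regular accumulation point is enough. Alternatively, a quadratic penalty guarantees convergence, at the price of only approximate criticality.

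**Limitations and Future Work** The hypothesis of Theorem 1(iii) is a sufficient condition on the run, and we have not derived it from conditions on the problem data. We do not know whether boundedness of the gains alone implies convergence. Our counterexamples do not contradict the cost reductions reported in [1], and we have not examined that paper's separate theorem on the orthogonality principle.

## A Appendix: Recovery of the Closed-Form Updates

We verify that the sweeps of Sec. 2 are the ones computed by Algorithm 1 of [1]. Put $B_t=B+\sum_i\varepsilon_t^iC_i$ and $H_t=H+\sum_j\rho_t^jD_j$. Then Eq. 1 reads $w_{t+1}=\Phi_tw_t+\zeta_t$, where

$$
\Phi_t=\begin{pmatrix}A&B_tL_t\\K_tH_t&A+BL_t-K_tH\end{pmatrix},\qquad
\zeta_t=\begin{pmatrix}\xi_t\\K_t\omega_t+\eta_t\end{pmatrix}.
$$

Define $P_{T+1}=0$ and

$$
P_t=\operatorname{diag}(Q_t,L_t^\top R_tL_t)+\mathbb E[\Phi_t^\top P_{t+1}\Phi_t],\qquad
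2P_t=\begin{pmatrix}\tilde\Lambda_t&\Gamma_t^\top\\\Gamma_t&\tilde\Omega_t\end{pmatrix}.
$$

Written in blocks, this is the multiplier recursion [1, Eq. 18], with each of its first two equations added to its transpose.

The variables $\Phi_t,\zeta_t,w_t$ are independent, and $\mathbb E[\zeta_t]=0$. By backward induction, the cost incurred from time $t+1$ onward is

$$
\mathbb E[w_{t+1}^\top P_{t+1}w_{t+1}]+\sum_{\tau=t+1}^{T-1}\mathbb E[\zeta_\tau^\top P_{\tau+1}\zeta_\tau].
$$

Hence, up to terms that do not involve $L_t$ or $K_t$, the total cost equals $\mathbb E[u_t^\top R_tu_t+w_{t+1}^\top P_{t+1}w_{t+1}]$. Differentiating gives

$$
\begin{aligned}
\nabla_{L_t}C&=E_tL_tS_t^{zz}-F_tS_t^{xz}-J_tS_t^{zz},\\
\nabla_{K_t}C&=\tilde\Omega_{t+1}K_tS_{HH}-\tilde\Omega_{t+1}S_{AH}-\Gamma_{t+1}S_{LH}.
\end{aligned}\tag{10}
$$

Here $S_t^{zz}=\mathbb E[z_tz_t^\top]$ and $S_t^{xz}=\mathbb E[x_tz_t^\top]$. With $G_t=\binom{B_t}{B}$, $G=\mathbb E[G_t]$ and $\nu_t=y_t-Hz_t$, the other matrices are

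$$
E_t=2R_t+2\mathbb E[G_t^\top P_{t+1}G_t],\quad
F_t=-2G^\top P_{t+1}\binom{A}{K_tH},\quad
J_t=-2G^\top P_{t+1}\binom{0}{A-K_tH},
$$

$$
S_{HH}=\mathbb E[\nu_t\nu_t^\top],\quad
S_{AH}=-\mathbb E[(Az_t+Bu_t)\nu_t^\top],\quad
S_{LH}=-\mathbb E[(Ax_t+Bu_t)\nu_t^\top].
$$

Expanding these expressions gives [1, Eqs. 12–17].

By Eq. 10, the block Hessians are the maps $\delta\mapsto E_t\,\delta\,S_t^{zz}$ and $\delta\mapsto\tilde\Omega_{t+1}\,\delta\,S_{HH}$. Each is invertible exactly when both of its matrix factors are. In that case, setting Eq. 10 to zero gives the unique minimizers

$$
L_t=E_t^{-1}\left(F_tS_t^{xz}(S_t^{zz})^{-1}+J_t\right),\qquad
K_t=\left(S_{AH}+\tilde\Omega_{t+1}^{-1}\Gamma_{t+1}S_{LH}\right)S_{HH}^{-1},
$$

which are [1, Eqs. 10 and 11].

Finally, $P_{t+1}$ depends only on gains after time $t$, while the moments of $w_t$ depend only on gains before time $t$. Algorithm 1 of [1] computes the former before each forward pass and refreshes the latter during it. It therefore evaluates each formula at the current gains, as in Sec. 2.
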